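# Regular nonlinear systems of bounded rank and slightly biased random LCPs are equivalent to the LCP with a P-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Linear Complementarity Problem (LCP) with a P-matrix is shown to be equivalent to a problem that looks much harder and to one that looks much easier. First we consider $n$ Lipschitz equations given by an evaluation oracle. The slopes of each equation lie in a given polytope, and all matrices with rows taken from these polytopes are nonsingular. If every polytope spans a space of bounded dimension, we compute the solution to accuracy $\varepsilon$ from polynomially many LCPs with P-matrices, in time polynomial in the input length and $\log(1/\varepsilon)$. This covers sparse nonlinear complementarity problems with an interval P-matrix as Jacobian bound, and P-matrices coupled with arbitrary scalar monotone nonlinearities. Without the bound on the dimension, polynomially many evaluations still suffice, but our method is not time efficient. Then we consider an arbitrary LCP of order $N$ with a P-matrix, in which the sign of each complementary pair is kept with probability $1/2+\delta$ and reversed otherwise. For $\delta=O(\sqrt{\log N/N})$ it can be solved in polynomial time with high probability. For $\delta\ge N^{-1/2+a}$ with fixed $a>0$, it is as hard as the worst case under randomized reductions.

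**Key words.** linear complementarity problem, nonlinear complementarity problem, P-matrix, global convergence, polynomial reductions, average-case complexity.

## 1 Introduction

For $Q\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the problem LCP$(Q,q)$ asks for $x,\alpha\in\mathbb R^n$ with

$$Qx+q=\alpha,\qquad x^\top\alpha=0,\qquad x\ge0,\ \alpha\ge0. \tag{1}$$

It has exactly one solution for every $q$ if and only if $Q$ is a P-matrix, that is, has positive principal minors [6]. We call this case P-LCP. No polynomial algorithm for P-LCP is known. The bounds for interior-point methods depend on the handicap of $Q$, which can be exponentially large [8, 16, 17].

Hungerländer, Júdice and Rendl [15] give a finite recursive semi-smooth Newton method for P-LCP and extend it to two-sided bounds. They find it very fast on random test problems, and they propose to use it inside outer iterations for more general problems. This raises two questions. Which problems can be solved efficiently with a P-LCP solver? And how much randomness makes P-LCP easy?

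Regarding the first question, stochastic games [12], generalized LCPs with a P-matrix [3] and, very recently, ARRIVAL [13] have been reduced to P-LCP. These are explicit piecewise linear problems. The step functions in [13] have exponentially many breakpoints and are handled by a gadget designed for them. For nonlinear equations, uniqueness of the solution under determinant conditions is classical [9, 18, 19]. The classical algorithms, however, follow a path through the linear pieces [11] or need a stronger contraction property [18].

Regarding the second question, Todd [22] proved that the lexicographic Lemke method takes $O(n^2)$ expected steps under sign-invariant distributions. See [1, 2] for linear programming. This result needs no bound on the handicap, but it assumes exact symmetry. One would like a smoothed version in the sense of [20], in which only some of the signs are reversed.

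In this paper we prove the following.

- **Nonlinear problems.** Suppose that the slopes of the $i$th equation of $F(x)=0$ lie in a given polytope, and that all matrices with such rows are nonsingular. If each polytope spans a space of bounded dimension, then approximating the solution reduces in polynomial time to P-LCP (Theorem 5). Neither differentiability nor convexity is needed, and the conditioning enters only through its logarithm. For polytopes of any dimension, polynomially many evaluations of $F$ suffice if computing time is not counted (Theorem 6).
- **Random problems.** If the signs of a P-LCP of order $N$ have bias $\delta$, then $O(N^2e^{4\delta^2N})$ pivots suffice with probability $0.99$ (Theorem 9). Conversely, such problems encode arbitrary P-LCPs of order about $\delta^2N/\log N$ (Lemma 10). A polynomial algorithm for any bias $\delta\ge N^{-1/2+a}$ would therefore solve every P-LCP in expected polynomial time (Theorem 11).

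So an algorithm that is polynomial when 49% of the signs are reversed at random would solve all P-LCPs, and all the nonlinear problems above of bounded rank. We do not decide whether such an algorithm exists.

Section 2 introduces the nonlinear problems and relates min-max equations to P-LCP. Section 3 presents the method and its convergence proof, and Section 4 applies it to complementarity problems. Section 5 treats random signs, and Section 6 collects the conclusions.

**Notation:** Norms are maximum norms and the induced matrix norms. The unit vectors are $e_i$. For an index set $\mathcal I$, the principal submatrix of $Q$ is $Q_{\mathcal I}$. The *basic solution* for $\mathcal I$ solves $Qx+q=\alpha$ with $\alpha_i=0$ for $i\in\mathcal I$ and $x_i=0$ for $i\notin\mathcal I$. Its other $n$ components are the *basic variables*. The basis $\mathcal I$ is *optimal* if they are nonnegative. Running times refer to rational data in the bit model.

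## 2 Regular Systems

### 2.1 Basic Notation and Assumptions

We are given finite sets $W_i=\{w_{i1},\dots,w_{ip_i}\}\subset\mathbb Z^n$ for $i=1,\dots,n$. Rational vectors are covered by scaling the equations. We put

$$h_i(v)=\max_r\,w_{ir}^\top v,\qquad p=\sum_ip_i,$$

and we let $\Lambda\ge1$ bound the absolute values of all entries. A matrix is *admissible* if its $i$th row lies in $\operatorname{conv}W_i$ for every $i$. The system $F(x)=0$ with $F:\mathbb R^n\to\mathbb R^n$ is **regular** if

- **(A1)** $F_i(x)-F_i(y)\le h_i(x-y)$ for all $x,y$ and $i$;
- **(A2)** every admissible matrix is nonsingular.

Its **rank** is $d=\max_i\dim\operatorname{span}W_i$.

Exchanging $x$ and $y$ shows that (A1) means $F(x)-F(y)=A(x-y)$ for some admissible $A$ depending on $x$ and $y$. Condition (A1) for row $i$ is preserved by adding constants and by taking minima and maxima of finitely many functions.

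The determinant is linear in each row. Hence (A2) holds if and only if all matrices with $i$th row in $W_i$ have nonzero determinants of one sign. This is the row $\mathcal W$-property of [21]. It follows that $|\det A|\ge1$ for every admissible $A$. We fix $\beta\ge1$ with $\|A^{-1}\|\le\beta$ for all admissible $A$. By Cramer's rule, $\beta=n!\,\Lambda^{n-1}$ is always possible. Then

$$\beta^{-1}\|x-y\|\le\|F(x)-F(y)\|\le n\Lambda\|x-y\|. \tag{2}$$

By (2), the image of $F$ is closed, and by invariance of domain it is open. So $F$ has a unique zero $x^*$.

The algorithm knows the sets $W_i$ and a bound $R\ge1$ on $\|x^*\|$. By (2), one can take any $R\ge\max\{1,\beta\|F(0)\|\}$. For a rational point $y$ and a tolerance $\eta$, an oracle returns a rational vector $\tilde F(y)$ of polynomial length with $\|\tilde F(y)-F(y)\|\le\eta$.

Every P-LCP is a regular system of rank at most two. Indeed, take $F_i(x)=\min\{x_i,(Qx+q)_i\}$, and let $W_i$ consist of $e_i$ and the $i$th row of $Q$.

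### 2.2 Min-Max Equations

We use the following standard test.

**Lemma 1** *A matrix $Q$ is a P-matrix if and only if, for every vector $\theta$ with entries in $[0,1]$, the system*

$$\alpha=Qz,\qquad(1-\theta_k)z_k+\theta_k\alpha_k=0\ \text{ for all }k \tag{3}$$

*has only the zero solution.*

*Proof.* Let $\Theta=\operatorname{diag}(\theta)$. The function $\det(I-\Theta+\Theta Q)$ is affine in each $\theta_k$. At $\theta=0$ it equals one, and at the other vertices of the cube it equals the principal minors of $Q$. So it has no zero on the cube exactly when all these minors are positive. ∎

A *min-max system* is a system $\psi(x)=0$ in which each $\psi_i$ is given by a binary tree. The leaves are affine functions with gradients in $W_i$, and the inner nodes are minima or maxima. Such systems can be written as LCPs [7], and the P-property can be retained; compare [3]. We prove the version that we need.

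**Lemma 2 (Min-max systems)** *Under (A2), a min-max system with $m$ inner nodes in total can be transformed in polynomial time into a P-LCP of order $m$, whose solution gives the zero of $\psi$.*

*Proof.* Let the inner node $k$ have children with values $a_k$ and $b_k$. We introduce variables $z_k,\alpha_k$ and define the value of the node as follows:

$$\text{maximum: value }a_k+z_k,\quad\alpha_k=z_k-(b_k-a_k);$$
$$\text{minimum: value }a_k-z_k,\quad\alpha_k=z_k-(a_k-b_k).$$

All values are affine in $(x,z)$. The conditions $z_k\ge0$, $\alpha_k\ge0$, $z_k\alpha_k=0$ hold exactly when node $k$ has the correct maximum or minimum of its children as its value.

The vector of root values has the form $A_0x+Bz+c$. The rows of $A_0$ are the gradients of the leftmost leaves, so $A_0$ is nonsingular. We set the root values to zero and eliminate $x$. This gives $\alpha=Qz+q$, and LCP$(Q,q)$ is equivalent to $\psi(x)=0$.

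Now let $(z,\alpha)$ satisfy (3). Drop all constants from the trees and put $x=-A_0^{-1}Bz$. Since $z_k=\theta_k(z_k-\alpha_k)$, node $k$ has the value $(1-\theta_k)a_k+\theta_kb_k$ in both cases. The root values are therefore $Ax$ for an admissible $A$, and they vanish. So $x=0$, all node values are zero, and $z=0$. By Lemma 1, $Q$ is a P-matrix. ∎

### 2.3 Examples

Two small examples show that the usual iterations are not adequate for regular systems.

**Example 1** *Let $n=1$ and $F(x)=x+\max\{-1,\min\{3x,1\}\}$. The system is regular with $W_1=\{1,4\}$. Newton's method cycles between $1$ and $-1$.*

**Example 2** *Let $g$ be any function with Lipschitz constant one, let $M\ge2$ be an integer, and consider*

$$x_1-g(x_2)=0,\qquad Mx_2-(M-1)x_1=0.$$

*We take $W_1=\{(1,-1),(1,1)\}$ and $W_2=\{(1-M,M)\}$. The two determinants are $1$ and $2M-1$, so the system is regular. For $g(t)=t+1/M$, solving the two equations in turn reduces the error only by the factor $1-1/M$ per sweep. The method of the next section needs $O(\log(MR/\varepsilon))$ iterations for every $g$.*

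## 3 Solving Regular Systems by LCPs

We replace $F$ by a coarse min-max model and compute the zero of the model exactly. This zero may be far from $x^*$. We show that it nevertheless locates one of the numbers $w_{ir}^\top x^*$ up to the current resolution. We do not know which one, so we refine the model around all of them. Progress in one unidentified component is also the principle behind Clarkson's algorithm [5].

Let $0<\varepsilon\le1$. Let $\eta$ be the largest power of two with $\eta\le\varepsilon/(6n\Lambda\beta^2)$. We use the stopping test

$$\|\tilde F(\hat x)\|\le5n\Lambda\beta\eta. \tag{4}$$

By (2), the test (4) implies $\|\hat x-x^*\|\le6n\Lambda\beta^2\eta\le\varepsilon$.

### 3.1 The Model

Let $\Gamma$ be the smallest power of two with $\Gamma\ge n\Lambda R+2$. For each pair $(i,r)$ we keep a partition $\Pi_{ir}$ of $\mathbb R$ into intervals. Initially it consists of $(-\infty,-\Gamma)$, $[-\Gamma,\Gamma)$ and $[\Gamma,\infty)$. Later, bounded intervals are bisected into intervals that are closed on the left and open on the right.

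A *cell* of row $i$ is a nonempty set

$$c=\{x:\ w_{ir}^\top x\in I_r\text{ for }r=1,\dots,p_i\},\qquad I_r\in\Pi_{ir}.$$

We write $u_{cr}\in\mathbb R\cup\{\infty\}$ for the right end of $I_r$. In every cell we choose a point $y_c$, and we call $c$ **low** if $\tilde F_i(y_c)\le0$. The model is

$$\psi_i(x)=\min_{c\text{ low}}\ \max_{r:\,u_{cr}<\infty}\ \bigl(w_{ir}^\top x-u_{cr}\bigr). \tag{16}$$

For the analysis we put $t_{ir}=w_{ir}^\top x^*$. Let $I^+_{ir}$ and $I^-_{ir}$ be the current intervals of $\Pi_{ir}$ that contain $t_{ir}+\eta$ and $t_{ir}-\eta$. We call them the **critical intervals**. They are bounded by the choice of $\Gamma$. Since $F_i(x^*)=0$, condition (A1) gives

$$\min_r\,(w_{ir}^\top y-t_{ir})\ \le\ F_i(y)\ \le\ \max_r\,(w_{ir}^\top y-t_{ir}). \tag{5}$$

**Lemma 3 (Position of the cells)** *Let $c$ be a cell of row $i$ with intervals $I_r$.*

*a) If $c$ is low, then for some $r$ the interval $I_r$ equals $I^+_{ir}$ or lies to its left.*

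*b) If $c$ is not low, then for some $r$ the interval $I_r$ equals $I^-_{ir}$ or lies to its right.*

*c) The minimum and all maxima in the definition of $\psi_i$ are taken over nonempty sets.*

*Proof.* If $c$ is low, then $F_i(y_c)\le\eta$, and (5) gives an index $r$ with $w_{ir}^\top y_c\le t_{ir}+\eta$. If $c$ is not low, then $F_i(y_c)>-\eta$, and (5) gives an index $r$ with $w_{ir}^\top y_c>t_{ir}-\eta$. This proves a) and b).

By a), every low cell has a finite $u_{cr}$. By (A2) we have $0\notin\operatorname{conv}W_i$, so some vector $v$ satisfies $w_{ir}^\top v<0$ for all $r$. Hence the choice $I_r=(-\infty,-\Gamma)$ for all $r$ defines a cell. This cell is low by b). ∎

Thus $\psi(x)=0$ is a min-max system, and Lemma 2 applies. The method is stated in Table 1.

| **Sequential LCP method** |
|---|
| **Input:** The sets $W_i$, an oracle for $F$, and $\beta$, $R$, $\varepsilon$. |
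| **Output:** A point $\hat x$ with $\lVert\hat x-x^*\rVert\le\varepsilon$. |
| 1. Initialize the partitions $\Pi_{ir}$. |
| 2. List the cells of every row, determine the low cells and form $\psi$. |
| 3. Compute the zero $\hat x$ of $\psi$ from the P-LCP of Lemma 2. |
| 4. If (4) holds, stop. |
| 5. In every $\Pi_{ir}$, bisect each bounded interval of length greater than $\eta$ whose closure contains $w_{ir}^\top\hat x$. Go to 2. |

Table 1: The sequential LCP method for regular systems.

### 3.2 Convergence Argument

Our merit function is the product of the lengths of the critical intervals. The algorithm cannot evaluate it, but it decreases in every iteration.

**Lemma 4 (Decrease of the merit function)** *If the method does not stop in Step 4, then Step 5 bisects a critical interval.*

*Proof.* Suppose that Step 5 would bisect no critical interval. Fix a row $i$ and put $\Delta_r=w_{ir}^\top\hat x-t_{ir}$.

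Since $\psi_i(\hat x)=0$, some low cell $c$ satisfies $w_{ir}^\top\hat x\le u_{cr}$ for all $r$. For the index $r$ from Lemma 3a), the number $w_{ir}^\top\hat x$ is then at most the right end of $I^+_{ir}$. If it lies to the left of $I^+_{ir}$, then $\Delta_r<\eta$. Otherwise it lies in the closure of $I^+_{ir}$. This interval is not bisected, so it has length $\eta$, and $\Delta_r\le2\eta$. Hence

$$\min_r\Delta_r\le2\eta.$$

Next consider the cell that contains $\hat x$. All its finite right ends exceed the corresponding numbers $w_{ir}^\top\hat x$. If it were low, we would have $\psi_i(\hat x)<0$. So it is not low. By Lemma 3b), there is an index $r$ such that $w_{ir}^\top\hat x$ lies in $I^-_{ir}$ or to its right. In the first case $I^-_{ir}$ has length $\eta$ and $\Delta_r\ge-2\eta$. In the second case $\Delta_r>-\eta$. Hence

$$\max_r\Delta_r\ge-2\eta.$$

The two inequalities give a vector $w\in\operatorname{conv}W_i$ with $|w^\top(\hat x-x^*)|\le2\eta$. Taking one such vector for each row, we obtain an admissible $A$ with $\|A(\hat x-x^*)\|\le2\eta$. So $\|\hat x-x^*\|\le2\beta\eta$. By (2), $\|\tilde F(\hat x)\|\le2n\Lambda\beta\eta+\eta$, and (4) holds. ∎

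There are $2p$ numbers $t_{ir}\pm\eta$. The interval containing any one of them can be bisected at most $\log_2(2\Gamma/\eta)$ times. So the number of iterations is at most

$$T=2p\log_2(2\Gamma/\eta)+1.$$

It remains to bound the work in one iteration. Step 5 adds at most two intervals to each partition. The cells of row $i$ are therefore unions of faces of an arrangement of at most $p(2T+2)$ hyperplanes, whose normals span a space of dimension at most $d$. An arrangement of $\nu$ such hyperplanes has at most $(2\nu+1)^d$ faces.

We list the cells by adding the conditions for $r=1,2,\dots$ one at a time and discarding empty sets by linear programming. The same bound applies to the intermediate lists. Linear programming also gives points $y_c$ of polynomial length. All finite interval ends are multiples of $\eta$ in $[-\Gamma,\Gamma]$, so the length of the numbers does not grow during the iteration. We have proved the following result.

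**Theorem 5** *For a regular system of rank $d$, the method in Table 1 returns a point within distance $\varepsilon$ of $x^*$ after*

$$T=O\bigl(p\log(2n\Lambda\beta R/\varepsilon)\bigr)$$

*iterations. Each iteration solves one P-LCP. The order of this LCP and the number of evaluations of $F$ are $(pT)^{O(d)}$. For fixed $d$ and $\beta=n!\,\Lambda^{n-1}$, the length of the LCPs and all other work are polynomial in the length of the sets $W_i$ and in $\log(R/\varepsilon)$.*

Step 3 can be carried out by any finite method for P-LCP, such as the one in [15].

### 3.3 Systems of Arbitrary Rank

For large rank, the model above has too many cells. We show that the number of evaluations of $F$ can still be kept polynomial. The argument follows the idea of Chen, Li and Yannakakis [4], who query a balanced point of a set of candidates in order to find the fixed point of a contraction in the maximum norm.

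Let $X$ be the set of points of the grid with mesh size $\eta/(n\Lambda)$ in $[-R-1,R+1]^n$. Fix $\xi^*\in X$ with $\|\xi^*-x^*\|\le\eta/(n\Lambda)$, so that $\|F(\xi^*)\|\le\eta$. We repeatedly shrink $X$ without losing $\xi^*$.

Put $k=\lceil|X|/(n+1)\rceil$ and define

$$\psi_i(x)=3\eta+\bigl(\text{the $k$th smallest of the numbers }h_i(x-\xi),\ \xi\in X\bigr).$$

An order statistic is a minimum of maxima, so $\psi$ is a min-max system. Let $\hat x$ be its zero. For each $i$, at least $k$ points of $X$ satisfy $h_i(\hat x-\xi)\le-3\eta$, and at most $k-1$ satisfy this inequality strictly. We evaluate $\tilde F(\hat x)$ and stop if (4) holds. Otherwise there are two cases.

**Case 1:** $\tilde F_i(\hat x)>-\eta$ for some $i$.

By (A1), $h_i(\hat x-\xi^*)\ge F_i(\hat x)-F_i(\xi^*)>-3\eta$. We delete all $\xi$ with $h_i(\hat x-\xi)\le-3\eta$. This removes at least $k$ points.

**Case 2:** $\tilde F_i(\hat x)\le-\eta$ for all $i$.

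Now $h_i(\xi^*-\hat x)\ge F_i(\xi^*)-F_i(\hat x)\ge-\eta$ for all $i$. Suppose that also $h_i(\hat x-\xi^*)\ge-3\eta$ for all $i$. Then some admissible $A$ satisfies $\|A(\hat x-\xi^*)\|\le3\eta$, and so $\|\hat x-\xi^*\|\le3\beta\eta$. This gives $\|\tilde F(\hat x)\|\le3n\Lambda\beta\eta+2\eta$, and we would have stopped. We may therefore keep only those $\xi$ with $h_i(\hat x-\xi)<-3\eta$ for some $i$. There are at most $n(k-1)$ of them.

In both cases $\xi^*$ survives and $|X|$ is multiplied by at most $n/(n+1)$. Initially $\log|X|=O(n\log(2n\Lambda\beta R/\varepsilon))$. This proves the next theorem.

**Theorem 6** *For a regular system of any rank, a point within distance $\varepsilon$ of $x^*$ can be found with $O(n^2\log(2n\Lambda\beta R/\varepsilon))$ evaluations of $F$.*

The models used here have exponential size. Theorem 6 makes no claim about computing time.

## 4 Extension to Nonlinear Complementarity Problems

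Let $\Phi:\mathbb R^n\to\mathbb R^n$, and let $a_i<b_i$ be rational or infinite bounds. The bound constrained nonlinear complementarity problem [9] asks for $x$ with $a\le x\le b$ and

$$\Phi_i(x)\ge0\ \text{ if }x_i<b_i,\qquad\Phi_i(x)\le0\ \text{ if }x_i>a_i. \tag{6}$$

It is equivalent to $F(x)=0$ with $F_i(x)=\min\{x_i-a_i,\max\{x_i-b_i,\Phi_i(x)\}\}$.

Suppose that $\Phi$ satisfies (A1) with sets $V_i$, and that every matrix with $i$th row in $V_i$ is a P-matrix. Then $F$ satisfies (A1) with $W_i=V_i\cup\{e_i\}$. A determinant with rows from the sets $W_i$ equals one or is a principal minor of one of these P-matrices. So (A2) holds as well.

In particular, let $\Phi$ be Lipschitz with Jacobian almost everywhere in a given interval matrix. We take for $V_i$ the vertices of the $i$th interval row. Condition (A1) follows from the mean value theorem, applied to mollifications of $\Phi$.

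**Corollary 7** *Fix $d$. Suppose that $\Phi$ is Lipschitz and that its Jacobian lies almost everywhere in a given rational interval matrix. Suppose that all members of this interval matrix are P-matrices, and that at most $d$ intervals in each row differ from $\{0\}$. Given an oracle for $\Phi$, approximating the solution of (6) reduces in polynomial time to P-LCP.*

Next we consider a possibly dense P-matrix $Q$ and the inclusion

$$0\in(Qx+q)_i+T_i(x_i),\qquad i=1,\dots,n, \tag{7}$$

where each $T_i$ is a maximal monotone operator on $\mathbb R$. This includes the LCP, the LCP with two-sided bounds of [15], dry friction laws, and the equations of nonlinear resistive networks [19].

The resolvent $J_i=(I+T_i)^{-1}$ is defined on all of $\mathbb R$, and its difference quotients lie in $[0,1]$. With additional unknowns $u$, the inclusion (7) becomes

$$x_i-J_i(u_i)=0\quad(i=1,\dots,n),\qquad Qx+q+u-x=0.$$

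Each of the first $n$ rows needs two slope vectors, and each of the others needs one. A kernel vector of an admissible matrix satisfies $x=\Theta u$ and $(Q\Theta+I-\Theta)u=0$, where $\Theta$ is diagonal with entries in $[0,1]$. By Lemma 1 applied to $Q^\top$, it is zero. So the system is regular of rank two.

**Corollary 8** *Let $Q$ be a rational P-matrix. Given oracles for the resolvents of arbitrary maximal monotone operators $T_i$ on $\mathbb R$, approximating the solution of (7) reduces in polynomial time to P-LCP.*

In both corollaries, polynomial means polynomial in the length of the data and in $\log(R/\varepsilon)$.

## 5 LCPs with Random Signs

Let $Q$ be any P-matrix of order $N$, let $q$ be any vector, and let $0\le\delta\le1/2$. Choose independent signs $s_1,\dots,s_N$, each equal to $+1$ with probability $1/2+\delta$, and put $S=\operatorname{diag}(s)$. The **$\delta$-biased problem** is LCP$(SQS,Sq)$. An algorithm receives only these transformed data.

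The matrix $SQS$ has the same principal minors as $Q$. After multiplying the variables by $S$, the problem reads

$$\alpha=Qx+q,\qquad x_i\alpha_i=0,\qquad s_ix_i\ge0,\ s_i\alpha_i\ge0\ \text{ for all }i. \tag{8}$$

The value $\delta=0$ gives the sign-invariant model, and $\delta=1/2$ gives the worst case.

### 5.1 Small Bias

We first bound the number of pivots for $\delta=0$. The quadratic bound is due to Todd [22], and the algorithm is of the variable dimension type [23]. We include a short proof that also covers degenerate data.

The algorithm adds $(\pm\tau,\pm\tau^2,\dots,\pm\tau^N)$ to its right-hand side, with uniform random signs and a symbolic small $\tau>0$. In the form (8), these signs are again uniform and independent of $s$. We may therefore fix them. A basis that is optimal for all small $\tau$ is optimal for $\tau=0$.

Stage $k$ starts with the solution of the leading subproblem of order $k-1$. We treat $x_k=t$ as a parameter in this subproblem and keep $x_j=0$ for $j>k$. For a basis $\mathcal I\subseteq\{1,\dots,k-1\}$, the basic variables form an affine function $b^{\mathcal I}(t)\in\mathbb R^{k-1}$, which does not depend on $s$. Because of the perturbation, no component vanishes at $t=0$, and no two vanish at the same $t$.

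The solution of the subproblem is unique and continuous in $t$. So it is a polygonal path with a single pivot at each breakpoint. Along this path $\alpha_k$ is increasing, with slopes $\det Q_{\mathcal I\cup\{k\}}/\det Q_{\mathcal I}>0$. If $s_k\alpha_k<0$ at $t=0$, we move $t$ in the direction $s_k$ until $\alpha_k=0$. This solves the leading subproblem of order $k$.

A basis $\mathcal I$ is visited at most once in stage $k$. It is visited only if the line $b^{\mathcal I}$ meets the open orthant with signs $s_1,\dots,s_{k-1}$. A line meets at most $k$ open orthants of $\mathbb R^{k-1}$. For $\delta=0$, each of the $2^{k-1}$ bases is therefore visited with probability at most $k/2^{k-1}$. So the total number $Z$ of visited bases satisfies $\mathbb E_0Z\le N(N+1)/2\le N^2$.

The $\delta$-biased distribution has density $\prod_i(1+2\delta s_i)$ with respect to the uniform one. The second moment of this density is $(1+4\delta^2)^N$. The inequalities of Cauchy–Schwarz and Markov give

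$$\Pr\nolimits_\delta[Z>z]\le\bigl(e^{4\delta^2N}N^2/z\bigr)^{1/2}.$$

Each pivot takes polynomial time, and we obtain the following theorem.

**Theorem 9** *For every P-matrix $Q$, every $q$ and every $0<\gamma<1$, the algorithm above solves the $\delta$-biased problem with at most $\gamma^{-2}N^2e^{4\delta^2N}$ pivots, with probability at least $1-\gamma$. In particular, for $\delta=O(\sqrt{\log N/N})$ it runs in polynomial time with probability at least $1-1/N$.*

### 5.2 Larger Bias

We now build one reliable complementarity condition from many unreliable ones. The idea of using majorities goes back to von Neumann [24]. Here the majority must be formed in such a way that the matrix remains a P-matrix. We achieve this by composing increasing functions, so that their slopes multiply.

Let LCP$(Q,q)$ be a P-LCP of order $n$. By scaling, we may assume that the data are integers of absolute value at most $M$. The number $H=n!\,M^n$ bounds all subdeterminants of $(Q,q)$. Put $K=8n^2H^4$.

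For an integer $m\ge1$ we introduce $N=nm$ pairs $(z_{ik},\alpha_{ik})$, with $i\le n$ and $k\le m$. We write

$$v_{ik}=z_{ik}-\alpha_{ik},\qquad g_{ik}=Kz_{ik}-\alpha_{ik}/K,\qquad u_i=v_{i1},\qquad y_i=g_{im},$$

and impose the $N$ linear equations

$$v_{i,k+1}=g_{ik}\quad(k<m),\qquad u+Qy+q=0. \tag{9}$$

**Lemma 10 (Majority of the signs)** *The equations (9) can be written in polynomial time as $\alpha=\hat Qz+\hat q$, where $\hat Q$ is a P-matrix of order $N$. Let $(z,\alpha)$ solve (8) for the data $(\hat Q,\hat q)$ and signs $s_{ik}$. If $\sigma_i=\sum_ks_{ik}>0$ for every $i$, then $\mathcal I=\{i:u_i>0\}$ is an optimal basis of LCP$(Q,q)$. For $\delta$-biased signs, this condition fails with probability at most $ne^{-2\delta^2m}$.*

*Proof.* Consider (9) with $q=0$, together with $(1-\theta_{ik})z_{ik}+\theta_{ik}\alpha_{ik}=0$, where $\theta_{ik}\in[0,1]$. Then $z_{ik}=\theta_{ik}v_{ik}$ and $\alpha_{ik}=-(1-\theta_{ik})v_{ik}$, so

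$$g_{ik}=\bigl(\theta_{ik}K+(1-\theta_{ik})/K\bigr)v_{ik}.$$

Hence $y=Du$ for a positive diagonal matrix $D$, and $(I+QD)u=0$. The determinant of $I+QD$ is one plus a positive combination of the principal minors of $Q$. So $u=0$, and then $z=\alpha=0$.

For $\theta=0$, this shows that the coefficient matrix of $\alpha$ in (9) is nonsingular. So $\hat Q$ and $\hat q$ are well defined and can be computed by Gaussian elimination. For general $\theta$, it shows by Lemma 1 that $\hat Q$ is a P-matrix.

Now let $(z,\alpha)$ solve (8). Checking the four sign combinations gives

$$g_{ik}=K^{s_{ik}}v_{ik}\ \text{ if }v_{ik}\ge0,\qquad g_{ik}=K^{-s_{ik}}v_{ik}\ \text{ if }v_{ik}\le0.$$

The sign of $v_{ik}$ is thus the same for all $k$. With $\rho_i=K^{-\sigma_i}\le1/K$ we obtain

$$u_i=\rho_iy_i\ \text{ for }i\in\mathcal I,\qquad y_i=\rho_iu_i\ \text{ for }i\notin\mathcal I.$$

Define $\xi\ge0$ by $\xi_i=y_i$ for $i\in\mathcal I$ and $\xi_i=-u_i$ otherwise. The last equation of (9) becomes $(B+E)\xi=-q$. For $i\in\mathcal I$, the $i$th columns of $B$ and $E$ are $Qe_i$ and $\rho_ie_i$. For $i\notin\mathcal I$, they are $-e_i$ and $-\rho_iQe_i$.

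The vector $\xi^0=-B^{-1}q$ consists of the basic variables of LCP$(Q,q)$ for $\mathcal I$. By Cramer's rule, $\|B^{-1}\|\le nH$ and $\|\xi^0\|\le H$, and every negative entry of $\xi^0$ is at most $-1/H$. Since $\|E\|\le2nH/K$, we have

$$\|\xi-\xi^0\|=\|B^{-1}E\xi\|\le\frac{\|\xi\|}{4H^2}.$$

This gives $\|\xi\|\le4H/3$, and then $\|\xi-\xi^0\|\le1/(3H)$. As $\xi\ge0$, the vector $\xi^0$ has no negative entry. So $\mathcal I$ is optimal.

Finally, $\sigma_i$ is a sum of $m$ independent signs and has mean $2\delta m$. Hoeffding's inequality [14] gives $\Pr[\sigma_i\le0]\le e^{-2\delta^2m}$. ∎

Thus $m=O(\delta^{-2}\log(2n))$ pairs per original pair suffice for a constant probability of success.

We call $\delta=\delta(N)$ a *large bias* if it is rational, computable in time polynomial in $N$, and satisfies $N^{-1/2+a}\le\delta(N)\le1/2$ for some fixed $a>0$ and all sufficiently large $N$. Every rational constant in $(0,1/2]$ is a large bias.

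We say that the $\delta$-biased problem is *tractable* if there are a polynomial-time algorithm and a constant $c$ with the following property. For every P-matrix of order $N$ and every right-hand side, the algorithm solves the $\delta$-biased problem with probability at least $N^{-c}$. The probability is taken over the signs and the random choices of the algorithm.

**Theorem 11** *If the $\delta$-biased problem is tractable for some large bias, then every P-LCP can be solved by a randomized algorithm in expected polynomial time.*

*Proof.* Given a P-LCP of order $n$, choose $m$, bounded by a polynomial in $n$, such that $N=nm$ exceeds both $n^{1/a}$ and a sufficiently large constant. Then $\delta^2m\ge N^{2a}/n\ge N^a$, and hence $ne^{-2\delta^2m}\le N^{-c}/2$.

We form $(\hat Q,\hat q)$, draw the signs, and run the assumed algorithm on $(S\hat QS,S\hat q)$. From its output and the signs we compute the set $\mathcal I$ of Lemma 10. This set is optimal with probability at least $N^{-c}/2$. Optimality can be checked in polynomial time, and we repeat until the check succeeds. ∎

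It remains to compare the three problems. A P-LCP is a regular system of rank at most two. Its exact solution can be recovered by continued fractions from an approximation of accuracy less than $1/(2H^2)$. Also, an algorithm for all P-LCPs solves the biased ones. Together with Theorems 5 and 11, this gives our final result.

**Theorem 12** *Fix $d\ge2$ and a large bias $\delta$. The following statements are equivalent.*

*a) P-LCP can be solved in expected polynomial time.*

*b) Regular systems of rank at most $d$ can be solved to accuracy $\varepsilon$ in expected time polynomial in the input length and $\log(R/\varepsilon)$.*

*c) The $\delta$-biased problem is tractable.*

*Statements a) and b) are also equivalent for deterministic polynomial time.*

## 6 Conclusion

A solver for P-LCP also solves regular nonlinear systems of bounded rank, with polynomial overhead and without any smoothness of the data. The known reductions of explicit piecewise linear problems are thereby extended to functions given only by an oracle. On the other hand, random signs make P-LCP provably easy only when they are almost perfectly balanced. Unless P-LCP itself can be solved in expected polynomial time, the threshold for the bias is $N^{-1/2+o(1)}$, and Todd's theorem has no smoothed analogue in which a fixed fraction of less than half of the signs is reversed at random.

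The complexity of P-LCP [10] remains open, and our results have three further limits. Condition (A2) is imposed on the row-wise convex hull of the slopes, so general P-functions are not covered. For unbounded rank we have bounded only the number of evaluations, and we do not know whether polynomially many P-LCPs of polynomial size suffice. Finally, Theorems 9 and 11 leave open the biases that are larger than order $\sqrt{\log N/N}$ but still $N^{-1/2+o(1)}$.
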